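# The Noise Floor of Non-negative Matrix Factorization with Strong Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating gradient descent recovers the feature matrix of a non-negative factorization even when the weights are correlated in an unknown way. On noisy data, however, its guarantee stops improving with the sample size. We ask whether this floor belongs to the algorithm or to the problem, and answer the question for Gaussian noise. Take $D$ features, noise level $\sigma$ per coordinate, a warm start, and weights satisfying the correlation and order-$q$ decay conditions of Li and Liang. For sample sizes $n$ from polynomial up to $\exp(\sigma^{-2/3})$, the minimax error has the exact order
$$\min\{\sqrt D\,\tau^{q+1},\ \tau^{(q+1)/2}\},\qquad \tau=\frac{\sigma}{(\log n)^{3/2}}.$$
A variant of alternating gradient descent attains it by thresholding below the noise level. For every $q\ge1$, the algorithm tolerates correlations of the largest possible order.

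## 1 Introduction

Non-negative matrix factorization (NMF) explains a data point as $y\approx A^*x$, where the columns of $A^*$ are features and $x\ge0$ is a weight vector (Lee & Seung, 1999). In applications, the weights depend on each other in ways that the user cannot specify, and the observations are noisy.

Li & Liang (2017) addressed the first difficulty. Their algorithm AND alternates between thresholded decoding and a gradient step. From a warm start, it recovers $A^*$ under bounds on the $\ell_1$ norm and second moments of $x$, together with a decay condition that limits small nonzero weights.

The effect of noise is less well understood. For binary weights, Li and Liang bound the error by a multiple of the noise norm in a *single* sample, however many samples are used. Their experiments also level off. Yet for independent weights, more data averages Gaussian noise away (Arora et al., 2012b). Does unknown dependence create a real noise floor, and if so, how high is it?

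This paper shows that the floor is real, determines its height, and gives an algorithm that reaches it.

### 1.1 Contributions

We observe $y=A^*x+\zeta\in\mathbb R^W$, where $\zeta\sim\mathcal N(0,\sigma^2I)$. In this overview, the sparsity and conditioning parameters are constants.

#### 1.1.1 The height of the floor

Theorem 1 gives the minimax error up to constant factors, including the power of $\log n$. The earlier bound was $O(\sigma\sqrt W)$, for binary weights. Up to logarithms, the correct order is $\sqrt D\sigma^{q+1}$ when there are few features, and it saturates at $\sigma^{(q+1)/2}$ when there are many.

#### 1.1.2 Thresholding below the noise level

A hard threshold set below $\sigma$ fires on the noise. We replace it by a polynomial that can be evaluated without bias on noisy inputs. A threshold $\tau$ then costs a factor $\exp(O((\sigma/\tau)^{2/3}))$ in samples, and the exponent $2/3$ is optimal.

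#### 1.1.3 Strong correlations at every decay order

Li and Liang require $\mathbb E[x_ix_j]=O(D^{-1-1/q})$. We allow order $1/D$, the largest possible, for every $q\ge1$. Without noise, this improvement holds for AND itself (Corollary 3).

#### 1.1.4 A lower bound under weak correlations

Our hard instances have $\mathbb E[x_ix_j]=O(1/D^2)$, as uniformly random sparse weights do. So the floor appears even when the pairwise moments are of the same order as under independence.

## 2 Related Work

**Provable factorization.** Arora et al. (2012a) solve NMF under separability of the features. Li et al. (2016) analyze alternating updates with noise and independent weights. Barak et al. (2015) allow dependent coefficients whose non-square moments vanish, a condition not suited to non-negative weights. The closest work is Li & Liang (2017). We take from it the model, the staged pseudo-inverse decoding with decreasing thresholds, and the division of the proof into decoding and update lemmas.

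**Statistical limits.** Minimax bounds are known when the coefficient law is specified (Jung et al., 2016; Saberi et al., 2025) or has a known finite alphabet (Behr & Munk, 2017). Here the law is an infinite-dimensional unknown.

**Deconvolution.** Logarithmic rates are classical in Gaussian deconvolution (Fan, 1991). Carpentier et al. (2021) found the factor $(\log n)^{-3/2}$ in a scalar problem, that of estimating a Gaussian mean when some observations are shifted upward. They use Chebyshev polynomials, unbiased estimation, and moment matching through the Hahn–Banach theorem. Our scalar lemmas follow this method, which goes back to Lepski et al. (1999) and Cai & Low (2011); see also Wu & Yang (2019). The new parts are the matrix rate with its two regimes, the hard instances, and the convergence analysis.

**Removing noise bias.** Unbiased evaluation of a function of a normal mean is standard in measurement error models (Stefanski, 1989). Splitting a Gaussian observation into two independent ones is also known (Pang et al., 2021; Leiner et al., 2025).

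## 3 Problem and Definitions

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $[M]_i$ for row $i$ of $M$. The samples are i.i.d. copies of
$$y=A^*x+\zeta,\qquad A^*\in\mathbb R^{W\times D},\quad \zeta\sim\mathcal N(0,\sigma^2I),$$
with $\zeta$ independent of $x$. The level $\sigma$ is known, and the law of $x$ is not. We scale the data so that the $D$ singular values of $A^*$ lie in $[1,\kappa]$. The next three definitions come from Li & Liang (2017).

**Definition 1 (General correlation conditions).** The weights are $(r,k,m,\lambda)$-GCC if, with $\Delta=\mathbb E[xx^\top]$:

1. $x\in[0,1]^D$ and $\|x\|_1\le r$;
2. $\Delta_{ii}\le 2k/D$ for all $i$;
3. $\Delta_{ij}\le m/D^2$ for all $i\ne j$;
4. $\Delta\succeq(k\lambda/D)I$.

We take $0<\lambda\le1\le r$ throughout.

**Definition 2 (Decay).** The weights have order-$q$ decay, for $1\le q<\infty$, if $\Pr[x_i\le t\mid x_i\ne0]\le t^q$ for all $i$ and all $t>0$.

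Binary weights have decay of every order.

**Definition 3 ($\ell$-initialization).** This is a matrix $A_0=A^*(\Sigma_0+E_0)+N_0$, where $\Sigma_0$ is diagonal, $E_0$ is off-diagonal, $\|\Sigma_0-I\|\le1/4$, and $\|E_0\|,\|N_0\|\le\ell$.

As in their work, error is measured up to column scaling:
$$\operatorname{err}(A)=\inf\{\|A-A^*\Sigma\|:\ \Sigma\text{ diagonal},\ \Sigma\succeq I/2\}.$$
An estimator receives $n$ samples, $A_0$, and all the scalar parameters. The **minimax error** $\mathcal R_n$ is the infimum of the errors that an estimator can guarantee, with probability at least $2/3$, on every instance satisfying these conditions.

## 4 Algorithm

Let $F_L$ be the Fejér kernel, written as the polynomial of degree $L-1$ with
$$F_L(4\sin^2\omega)=\frac{\sin^2(L\omega)}{L^2\sin^2\omega}.$$
It satisfies
$$F_L(0)=1,\qquad 0\le F_L(t)\le\min\{1,\ 4/(L^2t)\}\quad\text{on }[0,4].\tag{1}$$
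AND uses the hard threshold $\phi_\alpha(t)=t\,\mathbf 1\{t\ge\alpha\}$. We use instead
$$f_\alpha(t)=t\,\bigl(1-F_L(t)^Q\bigr),\qquad L=\lceil\alpha^{-1/2}\rceil,\quad Q=\lceil q\rceil+2.$$
To cancel Gaussian noise of variance $v$ in the argument of a polynomial $f$, define
$$f^{[v]}=\sum_{j\ge0}\frac{(-v/2)^j}{j!}f^{(2j)}.$$

> **Algorithm 1: Debiased AND**
>
> **Input:** $A_0$, $\sigma$, and $(\alpha_j,T_j,\eta_j)$ for $0\le j<s$.
>
> Set $A\leftarrow A_0$. For $j=0,\dots,s-1$:
>
> 1. Set $P\leftarrow A^\dagger$ and $v_i\leftarrow2\sigma^2\|[P]_i\|^2$.
> 2. Repeat $T_j$ times, each with a fresh sample $y$:
>    - (Split) Draw $\zeta'\sim\mathcal N(0,\sigma^2I)$ and set $y^\pm\leftarrow y\pm\zeta'$.
>    - (Decode) Set $z_i^\pm\leftarrow f_{\alpha_j}^{[v_i]}\bigl((Py^\pm)_i\bigr)$ for every $i$.
>    - (Update) Set $A\leftarrow A+\eta_j(y^+-Az^+)(z^-)^\top$.
>
> **Output:** $A$.

The thresholds decrease geometrically, and the appendix specifies the parameters. Running times count arithmetic operations on real numbers.

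## 5 Result for a Simplified Case

We first hold the sparsity and conditioning parameters fixed.

**Theorem 1 (Main, minimax rate).** Fix $q\ge1$, an integer $k\ge1$, $r\ge\max\{k,2\}$, $\lambda\le1/4$, and $\kappa\ge3$. There are constants $\ell,c_0,C_0>0$, depending only on these, with the following property. Suppose that
$$W\ge D\ge4k,\qquad 2kr\le m\le c_0D,\qquad 0<\sigma\le1,\qquad (W/\sigma)^{C_0}\le n\le e^{\sigma^{-2/3}}.$$
Then
$$\mathcal R_n=\Theta\left(\min\{\sqrt D\,\tau^{q+1},\ \tau^{(q+1)/2}\}\right),\qquad\tau=\frac{\sigma}{(\log n)^{3/2}},$$
and Algorithm 1 attains this order. The implied constants depend only on the fixed parameters.

Squaring the sample size thus improves the error by only a constant factor. Li and Liang use the scaling $\sigma=\gamma/\sqrt W$. For constant $\gamma$, the theorem covers sample sizes from $\operatorname{poly}(W)$ up to $\exp(\Omega(W^{1/3}))$.

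### 5.1 Intuition

Suppose weights below $\tau$ cannot be distinguished from zero. The decay condition lets a $\tau^q$ fraction of the occurrences of feature $i$ be that small. Place all these occurrences in samples where another feature $j$ is active. They then imitate adding $\tau^{q+1}$ times feature $i$ to feature $j$.

If every feature does this to the same $j$, the error is $\sqrt D\tau^{q+1}$. But the $\ell_1$ constraint leaves room for only about $r/\tau^{q+1}$ such features. The error therefore saturates at $\sqrt{r\tau^{q+1}}$.

It remains to identify $\tau$. From $n$ samples one learns about $L=\log n$ moments in a window of width $\sigma\sqrt L$. A polynomial of degree $L$ resolves a $1/L$ fraction of the window in its interior, but a $1/L^2$ fraction at an endpoint. Non-negativity makes zero an endpoint, so $\tau\approx\sigma\sqrt L/L^2$.

### 5.2 Proof Sketch

Consider one stage, and split $PA^*=\Sigma+E$ into its diagonal and off-diagonal parts. Given $x$, the vectors $y^+$ and $y^-$ are independent, and both decodings have mean $\bar z=f_\alpha((\Sigma+E)x)$. The expected update is therefore
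$$A\leftarrow A+\eta\left(A^*\mathbb E[x\bar z^\top]-A\,\mathbb E[\bar z\bar z^\top]\right).$$
No noise term remains.

The decoding lemma writes $\bar z-\Sigma x$ as a mixing error caused by $E$ plus a truncation error caused by small weights. The update lemmas show that the mixing error contracts. The truncation error contributes $O(\alpha^{q+1})$ to each row of the next $E$, and $O(\alpha^{(q+1)/2})$ to its spectral norm. Tracking both norms gives the two terms of the rate.

For the lower bound, we construct two non-negative scalar laws whose first $L$ moments agree after one law is shifted. We use copies of them for the small weights and absorb the shift into $A^*$.

## 6 More General Results

From here on, $c$ and $K$ denote positive constants depending only on $q$.

### 6.1 Upper Bound for General Parameters

**Theorem 2 (Upper bound).** Let $x$ be $(r,k,m,\lambda)$-GCC with order-$q$ decay, and let $A_0$ be an $\ell$-initialization, where
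$$m\le c\,kD(\lambda/r)^{1+1/q},\qquad \ell\le c\,(\lambda/r)^{1+2/q}.$$
For any $\sigma\ge0$ and $\tau,\delta\in(0,1]$, Algorithm 1 with suitable parameters achieves
$$\operatorname{err}(A)\le K\kappa\min\left\{\frac{\sqrt{rD}}{\lambda}\tau^{q+1},\ \sqrt{\frac r\lambda}\,\tau^{(q+1)/2}\right\}$$
with probability at least $1-\delta$. Its sample size and running time are at most
$$\operatorname{poly}\left(W,\kappa,\tfrac1{k\lambda},\tfrac1\tau,\tfrac1\delta\right)\exp\left(K(\sigma/\tau)^{2/3}\right),$$
where the polynomial depends only on $q$.

For comparison, Theorem 5 of Li & Liang (2017) has the noise term $O(\kappa r\sigma\sqrt W/\lambda)$ and assumes binary weights. For $0<\sigma\le1$, taking $\tau=\sigma$ already improves this by a factor $\Omega(\sqrt W)$ in polynomial time.

**Corollary 3 (Noiseless AND).** If $\sigma=0$, Theorem 2 also holds for AND with the hard threshold $\phi_\alpha$.

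Their Theorem 4 requires $m=O(kD^{1-1/q}\lambda^{4+4/q}/r^{5+6/(q+1)})$. The corollary removes the loss of $D^{1/q}$.

In two respects we assume more than they do. Our initialization radius depends on $\lambda/r$, whereas they state an absolute constant. We also need Gaussian noise of known variance, whereas their noise bound extends to adversarial noise.

### 6.2 Lower Bound for Every Sample Size

**Theorem 4 (Lower bound).** Let $k\ge1$ be an integer, $r\ge\max\{k,2\}$, $W\ge D\ge4k$, $\ell\in(0,1)$, $\sigma>0$, and $n\ge1$. Put
$$\tau_n=\min\left\{\frac{\sigma}{\log^{3/2}(nD)},\ \frac1{\log^3(nD)}\right\}.$$
There are two instances with a common $\ell$-initialization such that:

1. both feature matrices are non-negative, with singular values in $[1,3]$;
2. both weight laws are $(r,k,2kr,1/4)$-GCC with order-$q$ decay;
3. every estimator using $n$ samples has, on one of the instances, probability at least $7/16$ of
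$$\operatorname{err}\ge c\min\{\ell,\ \sqrt D\,\tau_n^{q+1},\ \sqrt r\,\tau_n^{(q+1)/2}\}.$$

In particular, for fixed $\sigma>0$ no estimator converges uniformly at a rate polynomial in $n$.

In the saturated regime, the two bounds also agree in their dependence on $r$. In the other regime they differ by $\sqrt r$. We leave that factor open, along with the exact rate for $n>\exp(\sigma^{-2/3})$.

## A Complete Proofs

**Organization.** Sections A.1 and A.2 analyze decoding and updating, and Section A.3 combines them. The scalar and moment estimates they use are collected in Section A.4. Section A.5 proves Theorem 4.

We use the Markov brothers' inequality (see Rivlin, 1990) in a weakened form. If a polynomial $G$ has degree at most $d$ and $J$ is a compact interval, then
$$\max_J|G^{(j)}|\le\frac{(2d^2/|J|)^j}{j!}\max_J|G|.\tag{2}$$

Put $p=k/D$, $\bar{\mathbb E}=\mathbb E/p$, and $\chi=\lambda/r$. For a random vector $\xi$, define
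$$R(\xi)=\max_i(\bar{\mathbb E}\xi_i^2)^{1/2},\qquad S(\xi)=\max_{\|a\|=1}(\bar{\mathbb E}\langle a,\xi\rangle^2)^{1/2}.$$
Both satisfy the triangle inequality. If $|w_i|\le\xi_i$ for all $i$, then $R(w)\le R(\xi)$ and $S(w)\le S(\xi)$.

Let $\nu\le1/10$ be a positive constant, to be fixed in Lemma 7. The constants $K$ may change from line to line, and do not depend on $\nu$ until it is fixed. Set
$$\beta=(\nu^2\chi)^{1/q},\qquad\alpha_0=(\nu^2\chi^{3/2})^{1/q},$$
$$\theta=\theta(\alpha)=\frac{\sqrt r\,\alpha^{q+1}}{\nu\lambda},\qquad\varepsilon=\varepsilon(\alpha)=\frac1\nu\sqrt{\frac{r\alpha^{q+1}}\lambda}.$$
In Theorem 2 we take $c=\nu^{2+2/q}/32$, so that $\bar{\mathbb E}[x_ix_j]\le m/(kD)\le\beta^{q+1}$ for $i\ne j$. For $0<\alpha\le\alpha_0$, substitution gives
$$\frac{r\theta}\alpha\le\nu\sqrt\lambda,\qquad r\beta^q=\nu^2\lambda,\qquad\theta\le\nu,\qquad\theta\le\theta\sqrt{r/\beta}\le\varepsilon\le1.\tag{3}$$
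For the last chain, note that $r\theta^2/(\beta\varepsilon^2)=(\alpha/\beta)(\alpha^q/\chi)\le1$ and $\varepsilon^2\le\alpha\sqrt\chi$.

**Definition 4.** For a diagonal matrix $\Lambda$, we call $A$ *$\alpha$-accurate with scale $\Lambda$* if
$$A=A^*\Lambda^{-1}(I-C)+X,\qquad\|C\|\le\frac\varepsilon{16},\quad\max_i\|[C]_i\|\le\frac\theta{16},\quad\|X\|\le\frac\theta{16}.$$

In Sections A.1 and A.2 we condition on the past and study one stage, with threshold $\alpha\le\alpha_0$. We assume that its starting matrix $A^{(0)}$ is $\alpha$-accurate with a scale satisfying $\Lambda_{ii}\in[2/3,3/2]$. Write $P=(A^{(0)})^\dagger$ and $PA^*=\Sigma+E$, with $\Sigma$ diagonal and $E$ off-diagonal.

### A.1 Decoding

The first lemma is a row-wise version of Li and Liang's noisy inverse lemma.

**Lemma 5 (Inverse).** We have $\|P\|\le3$, $\|\Sigma-\Lambda\|\le\theta/2$, $\max_i\|[E]_i\|\le\theta$, and $\|E\|\le\varepsilon$.

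*Proof.* Let $M=\Lambda^{-1}(I-C)$. Then $\|M^{-1}\|\le2$, so $\sigma_{\min}(A^{(0)})\ge1/2-1/16\ge1/3$. From $I=PA^*M+PX$ and $\Lambda=(I-C)M^{-1}$, we get
$$PA^*-\Lambda=(C-PX)M^{-1}.$$
This matrix has row norms at most $\theta/2$ and spectral norm at most $\varepsilon/2$. Separating its diagonal gives the remaining claims. ∎

Put $d=Ex$, $u=\Sigma x+d$, and $\bar z_i=f_\alpha(u_i)$. Since $\|x\|^2\le r$, Lemma 5 and (3) give
$$\Sigma_{ii}\in[\tfrac12,2],\qquad|d_i|\le\sqrt r\,\theta\le\alpha,\qquad\|d\|^2\le r\varepsilon^2,\qquad u_i\in[-\alpha,3].\tag{4}$$

**Lemma 6 (Decoding).** We can write $\bar z=\Sigma x+w+w'$, where
$$R(w)\le K\nu\sqrt\lambda\,\theta,\qquad S(w+w')\le K\nu\sqrt\lambda\,\varepsilon,\qquad\max_i\|\bar{\mathbb E}[w_i'\bar z]\|\le K\nu\lambda\theta.$$

*Proof.* Let $g(t)=\min\{|t|,\alpha^Q|t|^{1-Q}\}$, with $g(0)=0$. Lemma 9 shows that
$$|f_\alpha(t)|\le Kt^2/\alpha,\qquad|f_\alpha(t)-t|\le Kg(t)\qquad\text{on }[-\alpha,4].\tag{5}$$
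The function $g$ is $Q$-Lipschitz, and $g(bt)\le2^Qg(t)$ for $b\in[1/2,2]$. Use the first bound of (5) when $x_i=0$ and the second when $x_i\ne0$. This gives
$$|\bar z_i-\Sigma_{ii}x_i|\le K\left(\xi_i^{(1)}+\xi_i^{(2)}+\xi_i^{(3)}+g(x_i)\right),$$
where
$$\xi_i^{(1)}=d_i^2/\alpha,\qquad\xi_i^{(2)}=|d_i|\mathbf 1\{x_i>\beta\},\qquad\xi_i^{(3)}=|d_i|\mathbf 1\{0<x_i\le\beta\}.$$
Let $w_i'$ be $\bar z_i-\Sigma_{ii}x_i$ clipped to $[-Kg(x_i),Kg(x_i)]$, and let $w_i$ be the remainder. Then $|w_i|\le K(\xi_i^{(1)}+\xi_i^{(2)}+\xi_i^{(3)})$. We bound the four terms using (4) and Lemma 10.

1. We have $\bar{\mathbb E}d_i^2\le S(x)^2\theta^2\le6r\theta^2$ and $\|\xi^{(1)}\|_1\le r\varepsilon^2/\alpha$. Hence
$$R(\xi^{(1)})^2\le6(r\theta/\alpha)^2\theta^2,\qquad S(\xi^{(1)})^2\le6(r\theta/\alpha)^2\varepsilon^2.$$

2. Cauchy–Schwarz gives $d_i^2\le r\sum_{j\ne i}E_{ij}^2x_j$. Also $\mathbf 1\{x_i>\beta\}\le x_i/\beta$ and $\bar{\mathbb E}[x_ix_j]\le\beta^{q+1}$. Therefore $R(\xi^{(2)})^2\le r\beta^q\theta^2$. The vector $\xi^{(2)}$ has at most $r/\beta$ nonzero entries, so
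$$S(\xi^{(2)})^2\le(r/\beta)R(\xi^{(2)})^2\le r\beta^q\varepsilon^2.$$

3. The bound $d_i^2\le r\theta^2$ gives $R(\xi^{(3)})^2\le6r\beta^q\theta^2$. The inequality
$$\langle a,\xi^{(3)}\rangle^2\le\|d\|^2\sum_ia_i^2\mathbf 1\{0<x_i\le\beta\}$$
gives $S(\xi^{(3)})^2\le6r\beta^q\varepsilon^2$.

4. We have $\bar{\mathbb E}|w_i'|\le K\alpha^{q+1}$ and $\|w'\|_1\le Kr$. Hence $S(w')\le K\sqrt{r\alpha^{q+1}}=K\nu\sqrt\lambda\,\varepsilon$.

With (3), these prove the first two claims. Finally, (5) gives $\|\bar z\|\le K\|u\|\le K\sqrt r$. Therefore
$$\|\bar{\mathbb E}[w_i'\bar z]\|\le K\sqrt r\,\alpha^{q+1}=K\nu\lambda\theta.\qquad∎$$

### A.2 Update

**Lemma 7 (Fixed point).** If $\nu$ is small enough in terms of $q$, then $H=\bar{\mathbb E}[\bar z\bar z^\top]\succeq(\lambda/16)I$. Moreover,
$$\bar A:=A^*\bar{\mathbb E}[x\bar z^\top]H^{-1}=A^*\Sigma^{-1}(I-C'),$$
where $\|C'\|\le\varepsilon/32$ and $\max_i\|[C']_i\|\le\theta/32$.

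*Proof.* For a unit vector $a$, the fourth GCC condition and Lemma 6 give
$$(a^\top Ha)^{1/2}\ge\sqrt\lambda/2-S(w+w')\ge\sqrt\lambda/4$$
when $\nu$ is small. Substituting $x=\Sigma^{-1}(\bar z-w-w')$ gives the formula for $\bar A$, with
$$C'=\bar{\mathbb E}[(w+w')\bar z^\top]H^{-1}.$$

The coordinates of $H^{-1/2}\bar z$ are orthonormal under $\bar{\mathbb E}$. By Bessel's inequality, every square-integrable scalar $Y$ satisfies
$$\|\bar{\mathbb E}[Y\bar z^\top]H^{-1}\|\le4(\bar{\mathbb E}Y^2/\lambda)^{1/2}.$$
Taking $Y=\langle a,w+w'\rangle$ yields $\|C'\|\le K\nu\varepsilon$. Taking $Y=w_i$ yields
$$\|[C']_i\|\le\frac{4R(w)}{\sqrt\lambda}+\frac{16}\lambda\|\bar{\mathbb E}[w_i'\bar z]\|\le K\nu\theta.$$
Fix $\nu$ so that $K\nu\le1/32$. ∎

**Lemma 8 (Stage).** Let $\alpha'=2^{-1/(q+1)}\alpha$ and $\delta_0\in(0,1]$. For a suitable step size $\eta$ and
$$T\le\operatorname{poly}\left(W,\kappa,\tfrac1{k\lambda},\tfrac1\alpha,\tfrac1{\delta_0}\right)e^{K(\sigma/\alpha)^{2/3}},$$
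the final matrix of the stage is $\alpha'$-accurate with scale $\Sigma$, with probability at least $1-\delta_0$.

*Proof.* The vectors $\zeta+\zeta'$ and $\zeta-\zeta'$ are jointly Gaussian and uncorrelated. So, given $x$, the vectors $y^\pm$ are independent with law $\mathcal N(A^*x,2\sigma^2I)$. In particular, $(Py^\pm)_i\sim\mathcal N(u_i,v_i)$, where $v_i\le18\sigma^2$. By (4) and Lemma 9,
$$\mathbb E[z^\pm\mid x]=\bar z,\qquad\mathbb E[\|z^\pm\|^2\mid x]\le KDe^{K(\sigma/\alpha)^{2/3}}.\tag{6}$$

Put $U=(y^+-\bar Az^+)(z^-)^\top$ and $\lambda_0=p\lambda/16$. Note that $\lambda_0\le1$, because $p\lambda\le\Delta_{11}\le1$. Conditional independence gives
$$\mathbb EU=0,\qquad\mathbb E[z^+(z^-)^\top]=pH\succeq\lambda_0I.$$
We also have $\|\bar A\|\le3\kappa$ and $\mathbb E[\|y^+\|^2\mid x]\le\kappa^2D+2W\sigma^2$. Using conditional independence again, both $\mathbb E\|U\|_F^2$ and $\mathbb E[\|z^+\|^2\|z^-\|^2]$ are at most
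$$V=K\kappa^2W^2e^{K(\sigma/\alpha)^{2/3}}\ge1.$$

Let $A^{(t)}$ be the matrix after $t$ updates and put $X_t=A^{(t)}-\bar A$. Then
$$X_{t+1}=X_t-\eta X_tz^+(z^-)^\top+\eta U.$$
Each sample is fresh, so
$$\mathbb E\|X_{t+1}\|_F^2\le(1-2\eta\lambda_0+2\eta^2V)\,\mathbb E\|X_t\|_F^2+2\eta^2V.$$
Since $\|X_0\|\le5\kappa$, any $\eta\le\lambda_0/(2V)$ gives
$$\mathbb E\|X_T\|_F^2\le25\kappa^2De^{-\eta\lambda_0T}+2\eta V/\lambda_0.$$
Choose
$$b=\delta_0(\theta/32)^2,\qquad\eta=\frac{\lambda_0b}{4V},\qquad T=\left\lceil\frac{\log(50\kappa^2D/b)}{\eta\lambda_0}\right\rceil.$$
Then $\mathbb E\|X_T\|_F^2\le b$, so $\|X_T\|\le\theta/32$ with probability at least $1-\delta_0$.

Accuracy now follows from Lemma 7, because $\theta(\alpha')=\theta/2$ and $\varepsilon(\alpha')\ge\varepsilon/2$. The bound on $T$ follows from $\theta\ge\alpha^{q+1}$. ∎

### A.3 Proof of the Main Theorems

*Proof of Theorem 2.* The initialization has the form in Definition 4, with $\Lambda=\Sigma_0^{-1}$, $C=-\Sigma_0^{-1}E_0$, and $X=N_0$. Here $\|C\|\le4\ell/3$, $\|X\|\le\ell$, and
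$$\theta(\alpha_0)=\nu\sqrt\lambda\,\alpha_0/r\ge\nu^{1+2/q}\chi^{1+2/q}\ge32\ell.$$
Thus $A_0$ is $\alpha_0$-accurate, with scale entries in $[4/5,4/3]$.

Set $\alpha_j=2^{-j/(q+1)}\alpha_0$, and let $s\ge0$ be the first index with $\alpha_s\le\tau$. Then $s\le1+(q+1)\log_2(1/\tau)$, and every threshold used exceeds $\tau$.

If $s\ge1$, apply Lemma 8 to each stage in turn, with $\delta_0=\delta/s$. By Lemma 5, the total change in each scale entry is at most
$$\sum_j\theta(\alpha_j)/2\le\theta(\alpha_0)\le1/10.$$
The entries therefore stay in $[2/3,3/2]$, as the lemmas require.

With probability at least $1-\delta$, the output is $\alpha_s$-accurate. The spectral norm of a $D\times D$ matrix is at most $\sqrt D$ times its largest row norm. Definition 4 therefore gives
$$\operatorname{err}(A)\le\kappa\min\{\sqrt D\,\theta(\alpha_s),\ \varepsilon(\alpha_s)\}.$$
Since $\alpha_s\le\tau$, this is the stated bound. The polynomials have degree $O(\tau^{-1/2})$, so each iteration takes $\operatorname{poly}(W,1/\tau)$ operations. ∎

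*Proof of Corollary 3.* With $\sigma=0$ and the decoder $\phi_\alpha$, Algorithm 1 performs the updates of AND. The proof above uses the decoder only through (5) and (6). The hard threshold satisfies (5) with $K=1$. It satisfies (6) because $z^\pm=\bar z$ and $|\bar z_i|\le3$. ∎

*Proof of Theorem 1.* Choose $\ell$ and $c_0$ so that Theorem 2 applies. Use that theorem with $\delta=1/3$ and target $(2K)^{3/2}\tau$. Its exponential factor is then $\sqrt n$. If $C_0$ is large enough, the target is at most $1$ and the polynomial factor is at most $\sqrt n$. This proves the upper bound.

For the lower bound, both instances of Theorem 4 belong to the class. The range of $n$ gives $n\ge D$ and $\sigma\le(\log n)^{-3/2}$, so $\tau_n\ge\tau/8$. Finally, $\ell$ is a constant and the claimed rate is at most $1$. Taking the minimum with $\ell$ therefore costs only a constant factor. ∎

### A.4 Expectation Lemmas

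Let $\mathrm{He}_j$ denote the monic Hermite polynomials. For $Z\sim\mathcal N(0,1)$, they satisfy $\mathbb E[\mathrm{He}_i(Z)\mathrm{He}_j(Z)]=j!\,\mathbf 1\{i=j\}$.

**Lemma 9 (Polynomial threshold).** For $\alpha\in(0,1]$, the bounds (5) hold. Moreover, for $t\in[-\alpha,4]$ and $v\ge0$,
$$\mathbb Ef_\alpha^{[v]}(t+\sqrt vZ)=f_\alpha(t),\qquad\mathbb E\left[f_\alpha^{[v]}(t+\sqrt vZ)^2\right]\le Ke^{K(v/\alpha^2)^{1/3}}.$$

*Proof.* We have $1\le L^2\alpha\le4$. Both $G=F_L^Q$ and $f_\alpha$ have degree at most $QL$. Applying (2) on $[0,4]$ gives $|G^{(j)}(0)|\le(2Q^2/\alpha)^j/j!$. Taylor expansion then yields
$$|G(t)-1|\le e^{2Q^2}|t|/\alpha\qquad\text{for }|t|\le\alpha.$$
This proves (5) on $[-\alpha,\alpha]$. On $[\alpha,4]$, (1) gives $0\le f_\alpha(t)\le t\le t^2/\alpha$ and $|f_\alpha(t)-t|\le t(4\alpha/t)^Q$. So (5) holds there too.

In particular, $|f_\alpha|\le K$ on $[-\alpha,4]$. By (2), $|f_\alpha^{(j)}|\le K(2Q^2/\alpha)^j/j!$ on this interval.

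The case $v=0$ is now immediate. For $v>0$, the map $f\mapsto f^{[v]}$ commutes with translations and sends $u^j$ to $v^{j/2}\mathrm{He}_j(u/\sqrt v)$. Hence
$$f_\alpha^{[v]}(t+\sqrt vZ)=\sum_j\frac{v^{j/2}f_\alpha^{(j)}(t)}{j!}\mathrm{He}_j(Z).$$
Its mean is $f_\alpha(t)$. With $b=(4Q^4v/\alpha^2)^{1/3}$, its second moment is
$$\sum_j\frac{v^jf_\alpha^{(j)}(t)^2}{j!}\le K\sum_j\left(\frac{b^j}{j!}\right)^3\le Ke^{3b}.\qquad∎$$

**Lemma 10 (Moments).** Under GCC and order-$q$ decay, the following hold.

1. $\bar{\mathbb E}\,\mathbf 1\{0<x_i\le t\}\le6t^q$ for all $t>0$.
2. $\bar{\mathbb E}\,g(x_i)\le K\alpha^{q+1}$, for the function $g$ in Lemma 6.
3. If $\|\xi\|_1\le b_1$ always and $\bar{\mathbb E}|\xi_i|\le b_2$ for all $i$, then $S(\xi)^2\le b_1b_2$. In particular, $S(x)^2\le6r$.

*Proof.* Since $q\ge1$,
$$\mathbb E[x_i^2\mid x_i\ne0]\ge\int_0^12t(1-t)\,dt=1/3.$$
The second GCC condition then gives $\Pr[x_i\ne0]\le6p$, and part 1 follows.

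For part 2, the interval $(0,\alpha]$ contributes at most $6\alpha^{q+1}$. For $j\ge0$, the interval $(2^j\alpha,2^{j+1}\alpha]$ contributes at most $\alpha2^{-j(Q-1)}\cdot6(2^{j+1}\alpha)^q$. These terms decrease geometrically, because $Q-1\ge q+1$.

Part 3 follows from $\langle a,\xi\rangle^2\le\|\xi\|_1\sum_ia_i^2|\xi_i|$ and $\bar{\mathbb E}x_i\le6$. ∎

### A.5 Lower Bound

The scalar laws must meet two constraints besides matching moments. The decay condition calls for a gap above zero, and the $\ell_1$ constraint calls for means comparable to the shift.

**Lemma 11 (Hiding a shift).** Let $L\ge2$ be an integer, $M>0$, $\tau=M/(16L^2)$, and $0<h\le\tau/2$. There are random variables $Y_0,Y_1$ with values in $\{0\}\cup[\tau/2,M]$ and means at most $24h$ such that $Y_0$ and $Y_1+h$ lie in $[0,M]$ and have the same first $L$ moments.

*Proof.* Let $G$ be a polynomial of degree at most $L$ with $|G(t)|\le t$ on $[\tau,M]$. We first show that $|G(h)-G(0)|\le24h$.

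Put $F(t)=F_L(4t/M)$ and $b=\max_{[0,M]}|GF|$. By (1), $|GF|\le16\tau$ on $[\tau,M]$. By (2), $|(GF)'|\le b/(2\tau)$ on $[0,M]$. Hence $b\le16\tau+b/2$, which gives
$$b\le32\tau,\qquad|(GF)'|\le16.$$
Also by (2), $|F'|\le1/(8\tau)$, so $F\ge7/8$ on $[0,\tau]$. On that interval,
$$|G'|\le\frac{|(GF)'|}F+\frac{|GF|\,|F'|}{F^2}\le16\cdot\frac87+4\cdot\frac{64}{49}<24.$$

Thus, on polynomials of degree at most $L$, the functional $G\mapsto G(h)-G(0)$ has norm at most $24h$ with respect to $\max_{[\tau,M]}|G(t)|/t$. The Hahn–Banach and Riesz representation theorems give a signed measure $\omega$ on $[\tau,M]$ such that, for all these polynomials,
$$G(h)-G(0)=\int G\,d\omega,\qquad\int t\,d|\omega|\le24h.$$

Add a unit atom at $0$ to $\omega^+$, and a unit atom at $h$ to $\omega^-$. The resulting measures have the same moments of orders $0,\dots,L$. Divide both by their common mass, which is at least $1$, and take them as the laws of $Y_0$ and $Y_1+h$. ∎

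The next estimate is standard (cf. Cai & Low, 2011).

**Lemma 12 (Gaussian smoothing).** Suppose $Y,Y'\in[0,M]$ have the same first $L$ moments, and $M\le\sigma'\sqrt L/4$. After independent $\mathcal N(0,\sigma'^2)$ noise is added, their laws have total variation distance at most $2^{-L}$.

*Proof.* Relative to $\mathcal N(0,\sigma'^2)$, the smoothed law of $Y$ has density
$$u\mapsto\sum_j\frac{\mathbb E[Y^j]}{\sigma'^j\,j!}\mathrm{He}_j(u/\sigma').$$
By Cauchy–Schwarz and orthogonality, the squared distance is at most
$$\sum_{j>L}\frac{(M/\sigma')^{2j}}{j!}\le\sum_{j>L}\left(\frac{eL}{16j}\right)^j\le4^{-L}.\qquad∎$$

*Proof of Theorem 4.* It suffices to treat $W=D$, since appending zero rows adds only independent noise.

**Parameters.** Set
$$L=\lceil\log_2(16nD)\rceil,\qquad M=\min\left\{\frac{\sigma\sqrt L}8,\frac1{2L}\right\},\qquad\tau=\frac M{16L^2}.$$
Then $c\tau_n\le\tau\le1/32$. For $\psi>0$, put $h=\min\{\psi,r/(200D)\}$. Choose the largest $\psi$ such that
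$$\psi\le(\tau/2)^{q+1}/100,\qquad\psi hD\le(\ell/100)^2.$$
One of these constraints is tight, so
$$\sqrt{\psi hD}\ge c\min\{\ell,\ \sqrt D\,\tau_n^{q+1},\ \sqrt r\,\tau_n^{(q+1)/2}\}.\tag{7}$$

Let $N=\lfloor\psi/h\rfloor\ge1$. Then $\psi/2\le Nh\le\psi$ and $Np\le\max\{p,200\psi\}\le1/4$. Split the coordinates into a set $\mathcal J$ of size $N$ and its complement $\mathcal I$, of size $D'\ge3D/4$.

**The instances.** Let $\Gamma=h\mathbf 1_{\mathcal I}\mathbf 1_{\mathcal J}^\top$. For $b\in\{0,1\}$, take $A_b^*=2(I+b\Gamma)$. Since $\|\Gamma\|\le\sqrt{\psi hD}\le\ell/100$, the singular values lie in $[1,3]$. Since $\Gamma^2=0$, the matrix $2I=A_b^*(I-b\Gamma)$ is an $\ell$-initialization for both instances.

Using $Y_b$ from Lemma 11, draw the weights of instance $b$ as follows.

- With probability $1-Np$, let $x$ be the indicator of a uniformly random $k$-subset of $\mathcal I$.
- For each $j\in\mathcal J$, with probability $p$, let $x=e_j+\xi$. Here $\xi$ is supported on $\mathcal I$ and has i.i.d. coordinates distributed as $Y_b$, conditioned on $\|\xi\|_1\le r/2$.

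Before conditioning, $\mathbb E\|\xi\|_1\le24hD\le r/8$. Also, $\mathbb Ee^{Y_b/M}\le\exp(2\mathbb EY_b/M)$. The excluded event therefore has probability at most
$$\exp\left(-\frac r{2M}+\frac r{4M}\right)\le e^{-L}\le2^{-L}.\tag{8}$$
Conditioning thus at most doubles any non-negative expectation. In particular, $\mathbb E\xi_i\le48h$, and $\mathbb E[\xi_i\xi_{i'}]\le2(24h)^2$ for $i\ne i'$.

**The GCC conditions.**

1. All entries lie in $[0,1]$, and $\|x\|_1\le\max\{k,1+r/2\}\le r$.

2. For $j\in\mathcal J$, $\Delta_{jj}=p$. For $i\in\mathcal I$, $\Delta_{ii}\le k/D'+48Nph\le2p$.

3. Off-diagonal entries within $\mathcal J$ vanish. Between $\mathcal I$ and $\mathcal J$, they are at most $48ph\le kr/D^2$. Within $\mathcal I$, they are at most
$$(k/D')^2+2Np(24h)^2\le(16/9+6\psi)\,kr/D^2\le2kr/D^2.$$

4. Fix $a\in\mathbb R^D$. Since $p\le k/D'\le1/3$, the first kind of sample contributes to $a^\top\Delta a$ at least
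$$\frac34\cdot\frac k{D'}\left(1-\frac k{D'}\right)\|a_{\mathcal I}\|^2\ge\frac p2\|a_{\mathcal I}\|^2.$$
By Jensen's inequality, the second kind contributes at least
$$p\sum_{j\in\mathcal J}\bigl(a_j+\langle a,\mathbb E\xi\rangle\bigr)^2\ge\frac p2\|a_{\mathcal J}\|^2-pND(48h)^2\|a_{\mathcal I}\|^2.$$
Here $ND(48h)^2\le48^2\psi hD\le1/4$. Hence $\Delta\succeq(p/4)I$.

**The decay condition.** Coordinates in $\mathcal J$ are binary. For $i\in\mathcal I$, every nonzero value is at least $\tau/2$, and $\Pr[x_i=1]\ge3p/4$. Moreover,
$$\Pr[0<x_i<1]\le Np\,\frac{48h}{\tau/2}\le\frac p2(\tau/2)^q.$$
So $\Pr[x_i\le t\mid x_i\ne0]$ vanishes for $t<\tau/2$, and is at most $(\tau/2)^q\le t^q$ for $\tau/2\le t<1$. For $t\ge1$ the condition is trivial.

**Indistinguishability.** The first kind of sample has the same law in both instances, because $\Gamma x=0$. For the second kind,
$$y/2=e_j+\xi+bh\mathbf 1_{\mathcal I}+\zeta/2.$$
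Without the conditioning, the coordinates in $\mathcal I$ are independent noisy copies of $Y_b+bh$. Lemma 12 applies to each of them with $\sigma'=\sigma/2$. By (8), the total variation distance for one sample is then at most $(D+2)2^{-L}$. For $n$ samples, it is at most $2nD\,2^{-L}\le1/8$.

**Separation.** Let $\Sigma,\Sigma'\succeq I/2$ be diagonal. Every entry in the $\mathcal I\times\mathcal J$ block of $A_1^*\Sigma'-A_0^*\Sigma$ is at least $h$. Therefore
$$\|A_1^*\Sigma'-A_0^*\Sigma\|\ge h\sqrt{ND'}\ge\tfrac12\sqrt{\psi hD}.$$
No output can have error below $\frac14\sqrt{\psi hD}$ on both instances. The two probabilities of an error at least this large thus sum to at least $1-1/8$, and one of them is at least $7/16$. Together with (7), this proves the theorem. ∎
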